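\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sens}{Sens}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\dist}{dist}

\title[Optimal Stability of Branch Selection]{How Stable Can a Selected Branch Be? A Sharp $\sqrt{\log n}$ Law for Bifurcation Models}
\author{Claude}
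\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A bifurcation model answers a problem with $n$ solutions by running weight-tied dynamics from a random initialization. The selected solution can be made locally Lipschitz in the input almost everywhere, but this leaves its jumps uncontrolled. We determine how small its expected change can be, jumps included. For $1$-Lipschitz branches given as an unordered list, the nearest-branch rule can amplify an input perturbation by a factor of order $n$. We construct a rule whose factor is at most $75\sqrt{\log n}$, in every dimension and through arbitrary collisions of branches, and which selects each branch with probability exactly $1/n$. The order is optimal, even with two inputs and two outputs and even for selectors tailored to the target. Lipschitz weight-tied dynamics with one extra state coordinate attain this order in $n$. The main step is a simultaneous coupling of all finitely supported measures, with expected distances controlled by the $2$-Wasserstein distance times the square root of the entropy.
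\end{abstract}

\maketitle

\section{Introduction}

A solver for a problem with several valid answers has to pick one. When the problem changes slightly and the solver is rerun with the same seed, we would like the answer to change slightly too. This cannot always be arranged. As a complex number circles the origin, its two square roots trade places, so every choice of a root jumps somewhere.

Jore and Liu \cite{JL} represent a set-valued map $\cF(x)=\{f_1(x),\dots,f_n(x)\}$ by a \emph{bifurcation model}, a weight-tied iteration
\[
y_{t+1}=g(y_t,x),\qquad u(y_0,x):=\lim_{t\to\infty}y_t,
\]
in which the initialization decides which branch is reached. Their operator converges to the branch nearest to $y_0$, and their supervised training algorithm assigns targets by the same rule. They prove that $u(y_0,\cdot)$ is locally Lipschitz almost everywhere on the stable domain for almost every $y_0$, whereas a manual selector can be discontinuous on a set of positive measure.

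A null set of discontinuities can nevertheless be expensive. The alternating selectors that train poorly in \cite[Table 1]{JL} are themselves locally Lipschitz almost everywhere. To account for the frequency and size of jumps, we write $\omega$ for the random initialization and use the \textbf{\emph{sensitivity}}
\[
\Sens(u):=\sup_{x\ne x'}\frac{\E_\omega|u(\omega,x)-u(\omega,x')|}{|x-x'|}.
\]
If the branches have globally consistent labels and these are known, one can simply follow a random label. In general the solutions arrive as an unordered list, and consistent labels need not exist. So we ask: \emph{how much sensitivity is forced by having to choose among $n$ branches?} The question has three parts.
\begin{itemize}
\item[(Q1)] \textbf{Selection.} How stable can a rule be if it sees only the current list of solutions? Is the nearest branch a good choice?
\item[(Q2)] \textbf{Optimality.} Does it help to know the whole map $\cF$, or to give up diversity and ignore some branches?
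\item[(Q3)] \textbf{Realization.} Can regular weight-tied dynamics achieve the optimal order?
\end{itemize}
Our answers, for $1$-Lipschitz branches, are as follows.
\begin{itemize}
\item \textbf{Selection.} The nearest-branch rule can have sensitivity at least $n/100$. Another rule has sensitivity at most $75\sqrt{\log n}$ and samples the branches uniformly. The bound does not involve the dimensions or the gaps between branches (Theorem~\ref{thm:upper}).
\item \textbf{Optimality.} For some maps from the unit square to the plane, every selector has total variation at least $c\sqrt{\log n}$. Thus exact uniform coverage costs at most a constant factor in worst-case sensitivity (Theorem~\ref{thm:lower}).
\item \textbf{Realization.} For each input dimension, a jointly $2$-Lipschitz operator with one extra state coordinate has sensitivity $O(\sqrt{\log n})$ and uniform branch probabilities on the stable domain (Theorem~\ref{thm:dynamics}).
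\end{itemize}

Four bodies of earlier work are relevant. The first concerns the expressive power of equilibrium models \cite{LDOY,JL,Liu}. In particular, Liu \cite{Liu} obtains jointly Lipschitz, equivariant multi-attractor dynamics. These representation theorems do not bound the jumps of the selector. Our measure of stability follows the study of Lipschitz randomized algorithms \cite{KY}.
The second, and technically the closest, concerns sampling many distributions with shared randomness \cite{KT,AS,LA}. Li and Anantharam \cite{LA} couple all measures on a fixed $N$-point metric space within a factor $O(\log N)$ of the $1$-Wasserstein distance. On a grid $\{0,\dots,s\}^m$ their factor is $O(\sqrt m\log s)$, and on the whole plane no finite factor exists. Moving branches have no fixed finite ground set. We compare with the larger $2$-Wasserstein distance, which Lipschitz branches control, and obtain a sharp factor depending only on the number of atoms. We borrow their idea of repeating a Poisson coupling across scales.
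The third is stochastic localization \cite{Eldan,EM}. Driving several localization processes by one Brownian motion gives the couplings of \cite{AXY,KL}. Our construction lies between that coupling and the Poisson coupling, and its new ingredient is a slowly moving frame of reference.
The fourth concerns selections of Almgren's multiple-valued functions \cite{DS}, including selections of bounded variation for roots of polynomials \cite{PR}. Our theorems give the optimal growth, in the number of values, of the variation of a selection of a Lipschitz multiple-valued function. We know of no earlier determination of this growth.

Section~\ref{sec:theory} treats (Q1) and (Q2), and Section~\ref{sec:dynamics} treats (Q3). The three theorems are proved in the appendices.

\section{Stability of Branch Selection}\label{sec:theory}

We identify an unordered list of $n\ge2$ points of $\R^m$, with repetitions allowed, with its empirical measure. For two such lists, put
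\[
\cW_2:=\min_{\sigma}\Big(\frac1n\sum_i|z_i-z'_{\sigma(i)}|^2\Big)^{1/2},
\qquad
\cW_\infty:=\min_\sigma\max_i|z_i-z'_{\sigma(i)}|,
\]
where $\sigma$ ranges over permutations. The first is the usual $2$-Wasserstein distance, and $\cW_2\le\cW_\infty\le\sqrt n\,\cW_2$. Logarithms are natural unless a base is shown.

\begin{definition}[Branch maps and selectors]
An \emph{$n$-branch map} $\cF$ on $\cK\subset\R^d$ assigns such a list to each $x\in\cK$. It is \emph{$L$-Lipschitz} if $\cW_2(\cF(x),\cF(x'))\le L|x-x'|$. A \emph{random selector} is a jointly measurable function with $u(\omega,x)\in\cF(x)$ almost surely for each $x$. A \emph{label-free rule} assigns to every list $\mu$ a random point $U(\mu)$ of that list, all on one probability space.
\end{definition}

Any $n$ labeled $L$-Lipschitz branches define an $L$-Lipschitz map. The definition also allows branches to be permuted along loops of inputs.

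\subsection{Is the Nearest Branch a Stable Choice?}

Consider the affine, $1$-Lipschitz, nowhere colliding branches
\[
f_i(x)=\big(i/n,\;(-1)^ix\big),\qquad i=1,\dots,n,\quad x\in[0,1],
\]
and let $y_0=(\xi_1,\xi_2)$ be standard Gaussian. Suppose that $\xi_2>1$ and $|\xi_1-i/n|<1/(2n)$ for some odd $i<n$. This event has probability at least $\frac13\cdot0.24\cdot0.15>\frac1{100}$. At $x=0$ the nearest branch is $f_i$. At $x=n^{-2}$ it is a different one, because
\[
|y_0-f_i(x)|^2-|y_0-f_{i+1}(x)|^2\ge4x-\frac9{4n^2}>0.
\]
The output therefore moves by at least $1/n$, and $\Sens(u)\ge n/100$. This applies in particular to the operator constructed in \cite[Theorem 2.2]{JL}.

\subsection{How Stable Can a Label-Free Rule Be?}

Our main result allows arbitrary branch probabilities. Write $H$ for Shannon entropy. The proof is in Appendix~\ref{app:upper}.

\begin{theorem}[Stable selection]\label{thm:upper}
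For each $m$, one can define on a single probability space a random point $U(\mu)$ with law $\mu$ for every finitely supported probability measure $\mu$ on $\R^m$, so that
\[
\E|U(\mu)-U(\nu)|\le\Big(5+21\sqrt{1+8H(\mu)+8H(\nu)}\Big)\cW_2(\mu,\nu).
\]
If $\mu$ and $\nu$ are lists of $n\ge2$ points, then
\[
\E|U(\mu)-U(\nu)|\le75\sqrt{\log n}\;\cW_2(\mu,\nu).
\]
\end{theorem}

\textbf{The construction.}
We reveal a sample $Z\sim\mu$ gradually, through the observation $\theta_t=tZ+B_t$ with Brownian noise $B$. Different measures share randomness so that their observations agree for a long time. In fixed coordinates, this can be costly at every scale: even a rigid motion of a cluster changes all of its fine details. We therefore couple $X_t=\theta_t-tc_t$, where the frame $c_t$ follows the posterior mean $a_t$ according to
\[
t\,\dot c_t=\tfrac14(a_t-c_t).
\]
With coefficient $0$ the frame would be fixed. With coefficient $1$, the process $X$ would be the driving Brownian motion shared in \cite{AXY,KL}. With coefficient $1/4$, an energy identity makes the rescaled disagreement rates \emph{square-summable} over scales. The rescaled jump sizes are also square-summable, with sum $O(1+\log n)$. The Cauchy--Schwarz inequality then gives the square root.

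\textbf{Deterministic selectors.}
Let $\TV(u)=|Du|(\Omega)$ be the total variation on $\Omega=(0,1)^d$, equal to $\infty$ if $u\notin BV$. Each $|D_iu|(\Omega)$ is at most the lower limit of the $L^1$ norms of the corresponding difference quotients. Fatou's lemma thus gives
\begin{equation}\label{eq:tv}
\E\,\TV(u(\omega,\cdot))\le d\,\Sens(u)
\end{equation}
for every bounded random selector defined on a subset of $\Omega$ of full measure.

\begin{corollary}\label{cor:upper}
Every $L$-Lipschitz $n$-branch map has a random selector with law $\cF(x)$ at every $x$ and sensitivity at most $75L\sqrt{\log n}$. If $\cK=(0,1)^d$, it also has a deterministic selector, defined almost everywhere, with total variation at most $75dL\sqrt{\log n}$.
\end{corollary}

Indeed, $x\mapsto U(\cF(x))$ is continuous in probability, so it has a jointly measurable modification. The second assertion follows from \eqref{eq:tv} and Fubini's theorem.

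\subsection{Can Any Selector Do Better?}

When $m=1$, a random order statistic has sensitivity at most $L$. When $\cK$ is an interval, the branches can be followed continuously \cite{DS}. As soon as both dimensions equal two, the factor $\sqrt{\log n}$ becomes necessary. We prove this in Appendix~\ref{app:lower}.

\begin{theorem}[Unavoidable switching]\label{thm:lower}
Let $n=2^k$ with $k\ge1$. There is an $n$-branch map $\cF$ from $[0,1]^2$ to $\R^2$, which is $1$-Lipschitz even for $\cW_\infty$, such that:
\begin{enumerate}
\item Every measurable $u$ with $u(x)\in\cF(x)$ almost everywhere has $\TV(u)\ge\sqrt k/768$.
\item Every random selector on a subset of full measure has $\Sens(u)\ge\sqrt k/1536$.
\end{enumerate}
Moreover, every label-free rule in the plane has sensitivity at least $\sqrt k/2000$ on some family of $n$ affine, labeled, $1$-Lipschitz branches over an interval.
\end{theorem}

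Consequently, over all $1$-Lipschitz maps with at most $n$ branches,
\[
\frac{\sqrt{\lfloor\log_2n\rfloor}}{1536}\;\le\;\sup_{\cF}\,\inf_u\,\Sens(u)\;\le\;75\sqrt{\log n}.
\]
The lower bound covers every architecture and every manual choice of targets. The upper bound is achieved by one rule that knows nothing about neighboring inputs and treats all branches equally.

\section{Attaining the Optimal Order with Regular Dynamics}\label{sec:dynamics}

We turn to (Q3). Let the \emph{stable domain} $\cK^\star$ consist of the inputs near which the number of distinct points of $\cF$ is constant. For continuous labeled branches, this is the complement of the unstable collapse set of \cite{JL}. We append to the state one coordinate $s\in[0,1]$, which stores the seed.

\begin{theorem}[Realization]\label{thm:dynamics}
Let $\cF$ be an $L$-Lipschitz $n$-branch map from $\cK\subset\R^d$ to $\R^m$. There is an operator $g:(\R^m\times[0,1])\times\cK\to\R^m\times[0,1]$ with these properties.
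\begin{enumerate}
\item (Joint regularity.) The map $g$ is $2$-Lipschitz in state and input together.
\item (Convergence.) For every $x\in\cK^\star$, almost every $s$, and every $y_0$, the iterates from $(y_0,s)$ converge to a point $(u(s,x),s)$ independent of $y_0$.
\item (Uniform coverage.) If $s$ is uniform, then $u(s,x)$ has law $\cF(x)$ for every $x\in\cK^\star$.
\item (Stability.) On $\cK^\star$ we have $\Sens(u)\le C_dL\sqrt{\log n}$, where $C_d$ depends only on $d$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:dynamics}. The map in Theorem~\ref{thm:lower} is piecewise affine, so its stable domain has full measure. Hence the dependence on $n$ in (4) cannot be improved, however many state coordinates are added.

\section{Conclusions}

Choosing among $n$ unordered Lipschitz branches amplifies input perturbations by a worst-case factor of order exactly $\sqrt{\log n}$. The nearest-branch rule can lose a factor of order $n$, while the optimal order is compatible with uniform coverage and with Lipschitz weight-tied dynamics. These are existence results and make no claim about training. They also require the number of branches, counted with multiplicity, to be constant. We leave open the optimal factor under a Hausdorff--Lipschitz assumption alone, and whether Theorem~\ref{thm:dynamics} holds without the extra coordinate or the dependence on $d$.

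\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix a finite probability vector $p$ with positive entries, and let $\mu=\sum_ip_i\delta_{z_i}$. The points $z_i$ need not be distinct. For a family $v=(v_i)$ of vectors, put $\|v\|^2:=\sum_ip_i|v_i|^2$.

\subsection{Localization in a moving frame}

Define the probability weights
\[
\pi_i(t,\theta)\propto p_i\exp\big(\ip\theta{z_i}-t|z_i|^2/2\big).
\]
Let $A(t,\theta)$ and $\Sigma(t,\theta)=D_\theta A(t,\theta)$ be the mean and covariance of the $z_i$ under these weights. Both are bounded and depend only on $\mu$.

Let $\iota\sim p$, $Z=z_\iota$, and $\theta_t=tZ+B_t$, with $B$ an independent standard Brownian motion. Let $\cG_t$ be the filtration of $\theta$, and write $\E_t$ and $\Cov_t$ for conditioning on it. We use the standard filtering facts \cite{LS,EM} that $\pi_{i,t}:=\pi_i(t,\theta_t)$ is the conditional law of $\iota$ and that, with $a_t=A(t,\theta_t)$ and $\Sigma_t=\Sigma(t,\theta_t)$,
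\begin{equation}\label{eq:filter}
d\theta_t=a_t\,dt+dW_t,\qquad d\pi_{i,t}=\pi_{i,t}\ip{z_i-a_t}{dW_t},\qquad da_t=\Sigma_t\,dW_t
\end{equation}
for a $\cG_t$-Brownian motion $W$. The function $\mmse(t):=\E|Z-a_t|^2$ is nonincreasing. It\^o's formula gives $\frac d{dt}\E H(\pi_t)=-\frac12\mmse(t)$, the identity of \cite{GSV}. Hence
\begin{equation}\label{eq:entropy}
\int_0^\infty\mmse(t)\,dt\le2H(p).
\end{equation}

Set $c_0=a_0$ and
\begin{equation}\label{eq:frame}
c_t:=\tfrac14t^{-1/4}\int_0^tu^{-3/4}a_u\,du,\qquad X_t:=\theta_t-tc_t,\qquad b_t:=\tfrac34(a_t-c_t).
\end{equation}
Then $t\dot c_t=(a_t-c_t)/4$ and $dX_t=b_t\,dt+dW_t$. Since $\theta_t/t\to Z$, martingale convergence gives $a_t\to Z$, and therefore $c_t\to Z$ almost surely.

Conversely, given any continuous path $X$ starting at zero, consider
\begin{equation}\label{eq:volterra}
c_t=\tfrac14t^{-1/4}\int_0^tu^{-3/4}A(u,X_u+uc_u)\,du.
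\end{equation}
Changing $c$ to $\tilde c$ changes the right side by at most $C\int_0^t|c_u-\tilde c_u|\,du$. Picard iteration thus gives a unique continuous solution. We may therefore regard $c,\theta,a,\Sigma,b$ as nonanticipating functionals of $X$, and $X$ generates $\cG_t$.

Let $Q^\mu$ be the law of $X$. As $b$ is bounded, Girsanov's theorem shows that on $[0,T]$ it has the positive density
\begin{equation}\label{eq:girsanov}
\exp\Big(\int_0^T\ip{b}{dX}-\tfrac12\int_0^T|b|^2dt\Big)
\end{equation}
with respect to Wiener measure.

\subsection{Shared sampling of the paths}

Put $s_0=0$ and $s_j=2^{j-1}$ for $j\ge1$. Let $q_j^\mu(\xi\mid X_{[0,s_j]})$ be the conditional density under $Q^\mu$ of the increment path $\xi$ on $[s_j,s_{j+1}]$, relative to Wiener measure.

For each $j\ge0$ take an independent Poisson process of triples $(\xi,h,\tau)$, with intensity equal to Wiener measure times Lebesgue measure on $(0,\infty)^2$. Construct $X^\mu$ block by block. In block $j$, use the increment $\xi$ of the triple with least $\tau$ among those satisfying $h\le q_j^\mu(\xi\mid X^\mu_{[0,s_j]})$. Then $X^\mu\sim Q^\mu$. The same Poisson processes serve all $\mu$, as in \cite{AS,LA}.

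\begin{lemma}[First disagreement]\label{lem:disagree}
Let $X,\tilde X$ be two of these paths, with laws $Q,\tilde Q$ and drift functionals $b,\tilde b$. Let $E_j$ be the event that they agree up to $s_j$ but not up to $s_{j+1}$. For every measurable $\Phi\ge0$,
\[
\E[\Phi(X)\mathbf 1_{E_j}]\le2\,(\E_Q\Phi^2)^{1/2}\Big(\E_Q\int_{s_j}^{s_{j+1}}|b-\tilde b|^2dt\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Later blocks use independent Poisson processes, so we may replace $\Phi$ by its conditional expectation given the path up to $s_{j+1}$. Fix a common past. Let $q,\tilde q$ be the two conditional densities and $\delta=\int(q-\tilde q)_+=\int(\tilde q-q)_+$.

Consider the first triple below $\max(q,\tilde q)$. If it lies below both densities, the increments agree. If it lies below $q$ only, then $X$ uses it; this contributes the density $(q-\tilde q)_+/(1+\delta)$. It lies below $\tilde q$ only with probability $\delta/(1+\delta)$, and then $X$ uses a later triple, which has density $q$.

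Put $\rho=\tilde q/q$. Dropping the requirement that the pasts agree, we get
\[
\E[\Phi(X)\mathbf 1_{E_j}]\le\E_Q\big[\Phi\cdot((1-\rho)_++\delta)\big],
\qquad \delta=\E_Q[(1-\rho)_+\mid\cG_{s_j}].
\]
The right side is at most $2\|\Phi\|_{L^2(Q)}\|(1-\rho)_+\|_{L^2(Q)}$. Finally, $(1-\rho)_+^2\le2(\rho-1-\log\rho)$, and by \eqref{eq:girsanov} the latter has expectation $\E_Q\int_{s_j}^{s_{j+1}}|b-\tilde b|^2dt$.
\end{proof}

\subsection{Differentiating at a fixed path}

Let the points $z_i^\varepsilon$ move smoothly, with $z_i^0=z_i$ and velocities $v_i$ at $\varepsilon=0$. A prime denotes $\partial_\varepsilon$ at zero \emph{with the path $X$ held fixed}. Expectations refer to $\varepsilon=0$ unless indicated otherwise. Put $V=v_\iota$ and $w_t=\E_tV$.

The linearization of \eqref{eq:volterra} is an invertible Volterra equation. By the implicit function theorem, $c^\varepsilon$ and $a^\varepsilon$ are $C^1$ in $\varepsilon$ as elements of $C([0,T];\R^m)$. Differentiating the weights $\pi_i$ and using $\theta'_t=tc_t'$ gives
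\begin{equation}\label{eq:aprime}
a_t'=w_t+\Cov_t\big(Z,\ip{\theta_t-tZ}V\big)+t\Sigma_tc_t'.
\end{equation}
The same formula holds at nearby $\varepsilon$, so Gronwall's inequality yields
\begin{equation}\label{eq:dominate}
\sup_{t\le T}\big(|\partial_\varepsilon a_t^\varepsilon|+|\partial_\varepsilon c_t^\varepsilon|\big)\le C\Big(1+\sup_{t\le T}|X_t|\Big)
\end{equation}
for small $\varepsilon$. Here $C$ may depend on $T$ and on the curve. We use \eqref{eq:dominate} only to pass to limits and to ensure that the local martingales below are martingales.

Define
\[
\begin{gathered}
\bar w_t:=\frac1t\int_0^tw_u\,du,\qquad r_t:=w_t-\bar w_t,\qquad R_t:=\Cov_t\big(Z,\ip{B_t}{V-\bar w_t}\big),\\
e_t:=\bar w_t-c_t',\qquad D_t:=a_t'-c_t'=\tfrac43b_t'.
\end{gathered}
\]
Since $\Cov_t(Z,\ip{B_t}{\bar w_t})=-t\Sigma_t\bar w_t$, equations \eqref{eq:frame} and \eqref{eq:aprime} give
\begin{equation}\label{eq:system}
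D_t=r_t+R_t+(\Id-t\Sigma_t)e_t,\qquad t\dot e_t=r_t-D_t/4.
\end{equation}
As $t\to0$, both $w_t-w_0$ and $a'_t-w_0$ are $O(\sqrt t)$ in $L^2$, and $c'_t$ is an average of earlier values of $a'$. Hence $r_t,e_t,D_t$ are $O(\sqrt t)$ in $L^2$, as is $R_t$ by its definition. This justifies all integrations down to $t=0$ below.

\begin{lemma}[Forcing terms]\label{lem:forcing}
We have
\[
\int_0^\infty\E|r_t|^2\frac{dt}t\le\tfrac12\|v\|^2,\qquad\int_0^\infty\E|R_t|^2\frac{dt}t\le7\|v\|^2.
\]
\end{lemma}

\begin{proof}
Since $w$ is a martingale, $\lambda((u,s]):=\E|w_s-w_u|^2$ defines a measure of mass at most $\|v\|^2$. From $tr_t=\int_0^ts\,dw_s$ we get $\E|r_t|^2=t^{-2}\int_0^ts^2\lambda(ds)$. Integration proves the first bound.

For the second, consider
\begin{equation}\label{eq:M}
M_t:=\int_0^t\ip{V-w_u}{dB_u}=\ip V{B_t}-\int_0^t\ip{w_u}{d\theta_u}+t\ip{\bar w_t}Z.
\end{equation}
It differs from $\ip{B_t}{V-\bar w_t}$ by a $\cG_t$-measurable term, so $\Cov_t(Z,M_t)=R_t$. Also $\E_tM_t=\sum_i\pi_{i,t}M^i_t$, where
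\[
dM_t^i=\ip{v_i-w_t}{dW_t+(a_t-z_i)\,dt}.
\]
In the product rule, the drift of $M^i$ cancels its covariation with $\pi_i$. Since $\sum_i\pi_{i,t}(v_i-w_t)=0$, we obtain
\begin{equation}\label{eq:score}
\E_tM_t=\int_0^t\ip{R_u}{dW_u}.
\end{equation}

We now find a smaller random variable with the same conditional expectation. Fix $t$. Given $\theta_{2t}$, the process $\theta$ on $[0,2t]$ is a Brownian bridge. For $u\le t$, put
\[
\zeta_u:=\frac{\theta_{2t}-\theta_u}{2t-u},\qquad\beta_u:=\theta_u-\int_0^u\zeta_s\,ds,\qquad\phi_u:=\int_0^u(w_{2t}-w_s)\,ds.
\]
Then $\beta$ is a Brownian motion for the filtration $\cG_u\vee\sigma(\theta_{2t})$, and $d\zeta_u=-d\beta_u/(2t-u)$. The process $\phi$ is adapted to this filtration, because $w_{2t}$ is a function of $\theta_{2t}$. Integration by parts gives
\begin{align*}
N&:=\int_0^t\Big\langle\dot\phi_u+\frac{\phi_u}{2t-u},d\beta_u\Big\rangle
=\int_0^t\ip{\dot\phi_u}{d\theta_u}-\ip{\phi_t}{\zeta_t}\\
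&\phantom{:}=\ip{w_{2t}}{\theta_t-t\zeta_t}-\int_0^t\ip{w_u}{d\theta_u}+t\ip{\bar w_t}{\zeta_t}.
\end{align*}
The last stochastic integral is a limit of Riemann sums, so it is the same as in \eqref{eq:M}. In computing $\E_tN$ we may first replace $w_{2t}$ by $V$, by the tower property. We may then replace $\zeta_t=Z+(B_{2t}-B_t)/t$ by $Z$, by independence. Thus $\E_tN=\E_tM_t$.

Since $|\phi_u|/(2t-u)\le t^{-1/2}\|\dot\phi\|_{L^2[0,t]}$, equation \eqref{eq:score} and the It\^o isometry give
\[
\int_0^t\E|R_u|^2du\le\E N^2\le4\int_0^t\E|w_{2t}-w_u|^2du=4\int_0^{2t}\min(s,t)\,\lambda(ds).
\]
Integrate against $dt/t^2$. The left side becomes $\int_0^\infty\E|R_u|^2du/u$. On the right, $\int_{s/2}^\infty\min(s,t)t^{-2}dt=1+\log2$, and $4(1+\log2)<7$.
\end{proof}

\begin{lemma}[Energy estimate]\label{lem:energy}
We have
\[
\int_0^\infty\E|D_t|^2\frac{dt}t\le49\|v\|^2,\qquad\sup_{T>0}\E|c_T'|^2\le9\|v\|^2.
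\]
\end{lemma}

\begin{proof}
By linearity, assume $\|v\|=1$. Let $Q^\varepsilon$ be the path law for the points $z_i^\varepsilon$. By \eqref{eq:filter}, the identity $da^\varepsilon=\Sigma^\varepsilon(dX-b^\varepsilon dt)$ holds under $Q^\varepsilon$. It also holds under $Q^0$, since these laws are equivalent on finite intervals. Therefore
\[
a^\varepsilon_t+\int_0^t\Sigma^\varepsilon_u(b_u^\varepsilon-b_u)\,du
\]
is a $Q^0$-martingale. Differentiating with the help of \eqref{eq:dominate} shows that $a'_t+\frac34\int_0^t\Sigma_uD_u\,du$ is a martingale. As $d(tc'_t)=(c'_t+D_t/4)\,dt$, the process $tD_t$ has drift $\frac34(\Id-t\Sigma_t)D_t$.

Put $\kappa_t=r_t-D_t/4=t\dot e_t$. Since $tr_t$ is a martingale, $t\kappa_t$ has drift $-\frac3{16}(\Id-t\Sigma_t)D_t$. Apply the product rule to $\ip{e_t}{t\kappa_t}$, and use the symmetry of $\Sigma_t$ together with \eqref{eq:system}. This gives
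\[
t\,\E\ip{e_t}{\kappa_t}=\int_0^tG(u)\,du,\qquad
G:=\E\Big[|r-D/4|^2-\tfrac3{16}\ip{D-r-R}D\Big].
\]
The left side equals $\frac12t^2\frac d{dt}\E|e_t|^2$. A second integration yields
\[
\tfrac12\E|e_T|^2=\int_0^T\Big(\frac1u-\frac1T\Big)G(u)\,du.
\]
Write $\ip fg_T=\int_0^T(u^{-1}-T^{-1})\E\ip{f_u}{g_u}\,du$, with norm $\|\cdot\|_T$. Multiplying by $16$ and applying Lemma~\ref{lem:forcing}, we find
\[
8\,\E|e_T|^2+2\|D\|_T^2=16\|r\|_T^2+\ip{3R-5r}D_T\le8+12\|D\|_T,
\]
because $3\sqrt7+5/\sqrt2<12$. Hence $\|D\|_T\le3+\sqrt{13}<7$ and $\E|e_T|^2\le26/8<4$. Monotone convergence as $T\to\infty$ gives the first claim. The second follows from $c'_T=\bar w_T-e_T$ and $\E|\bar w_T|^2\le1$.
\end{proof}

\subsection{Summing over scales}

\begin{lemma}[Infinitesimal stability]\label{lem:local}
Assume $\mmse(0)=1$. Let $X^\varepsilon$ be the coupled paths for the points $z_i^\varepsilon$. For $T=s_J$ with any $J\ge1$,
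\[
\limsup_{\varepsilon\to0}\frac{\E|c_T^\varepsilon(X^\varepsilon)-c_T^0(X^0)|}{|\varepsilon|}\le\Big(3+21\sqrt{1+8H(p)}\Big)\|v\|.
\]
\end{lemma}

\begin{proof}
The event that the paths agree up to $T$ contributes at most $\E|c_T'|\le3\|v\|$.

Otherwise they first disagree in some block $j<J$; call this event $E_j$. Define a functional of the path up to $s_j$ by
\[
\gamma_j^\varepsilon:=(s_j/T)^{1/4}c_{s_j}^\varepsilon+\big(1-(s_j/T)^{1/4}\big)a^\varepsilon_{s_j}.
\]
By \eqref{eq:frame}, $c_T^\varepsilon-\gamma_j^\varepsilon$ is an integral of the increments $a_u^\varepsilon-a_{s_j}^\varepsilon$, $u\ge s_j$, against a positive measure of mass at most one. Its $L^2(Q^\varepsilon)$ norm is therefore at most $\mmse^\varepsilon(s_j)^{1/2}$, which is continuous in $\varepsilon$. On $E_j$,
\[
|c_T^\varepsilon(X^\varepsilon)-c_T^0(X^0)|
\le|c_T^\varepsilon-\gamma_j^\varepsilon|(X^\varepsilon)+|\gamma_j^\varepsilon-\gamma_j^0|(X^0)+|\gamma_j^0-c_T^0|(X^0).
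\]
Lemma~\ref{lem:disagree} with $\Phi=1$ gives $\mathbb P(E_j)=O(|\varepsilon|)$. By \eqref{eq:dominate}, the middle term thus contributes $o(|\varepsilon|)$.

Apply Lemma~\ref{lem:disagree} to each outer term. On $[0,T]$ the density $dQ^\varepsilon/dQ^0$ tends to one in probability and is bounded in $L^4$, since the drifts are uniformly bounded. Together with \eqref{eq:dominate}, this shows that under either law the expectation of $\varepsilon^{-2}\int_{s_j}^{s_{j+1}}|b^\varepsilon-b^0|^2dt$ tends to $\frac9{16}\int_{s_j}^{s_{j+1}}\E|D_t|^2dt$. The total contribution of the events $E_j$ to the upper limit is therefore at most
\[
3\sum_{j<J}\Big(\mmse(s_j)\int_{s_j}^{s_{j+1}}\E|D_t|^2dt\Big)^{1/2}
\le3\Big(\sum_{j\ge0}s_{j+1}\mmse(s_j)\Big)^{1/2}\Big(\int_0^\infty\E|D_t|^2\frac{dt}t\Big)^{1/2}.
\]
For $j\ge1$, monotonicity gives $s_{j+1}\mmse(s_j)\le4\int_{s_j/2}^{s_j}\mmse(t)\,dt$. By \eqref{eq:entropy}, the sum on the right is at most $1+8H(p)$. Lemma~\ref{lem:energy} finishes the proof.
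\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $\mu$ have mean $\bar z$ and variance $\sigma^2=\sum_ip_i|z_i-\bar z|^2$. If $\sigma>0$, let $\hat\mu$ be the measure with atoms $\hat z_i=(z_i-\bar z)/\sigma$, and set
\[
U_T(\mu):=\bar z+\sigma\,c_T^{\hat\mu}(X^{\hat\mu}).
\]
If $\sigma=0$, set $U_T(\mu)=\bar z$. The limit $U(\mu):=\lim_{T\to\infty}U_T(\mu)$ exists almost surely and has law $\mu$. It does not depend on how the atoms are listed.

Fix $T=s_J$ and move the atoms along a segment $z+\varepsilon v$. Where $\sigma>0$, the derivatives of $\bar z$ and $\sigma$ have size at most $\|v\|$. Moreover, $\sigma\,\partial_\varepsilon\hat z$ is the projection of $v$ in $L^2(p)$ orthogonal to the constants and to $\hat z$, so its norm is at most $\|v\|$. Since $\E|c_T^{\hat\mu}|\le1$, Lemma~\ref{lem:local} shows that the curve $\varepsilon\mapsto U_T(\mu^\varepsilon)$ in $L^1$ has pointwise Lipschitz constant at most
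\[
\Big(5+21\sqrt{1+8H(p)}\Big)\|v\|.
\]
Where $\sigma=0$, the bound $2\|v\|$ holds directly. A pointwise bound valid at every point of an interval is a global Lipschitz bound. Letting $J\to\infty$, bounded convergence gives
\[
\E\Big|U\Big(\sum_ip_i\delta_{z_i}\Big)-U\Big(\sum_ip_i\delta_{z_i+v_i}\Big)\Big|\le\Big(5+21\sqrt{1+8H(p)}\Big)\|v\|.
\]
Apply this to an optimal coupling $\sum_ip_i\delta_{(z_i,z_i+v_i)}$ of $\mu$ and $\nu$. When its atoms are listed without repetition, $H(p)\le H(\mu)+H(\nu)$. For two lists of $n$ points we may instead take $p$ uniform on $n$ indices. Then $H(p)=\log n$, and $5+21\sqrt{1+8\log n}\le75\sqrt{\log n}$ for $n\ge2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We split every branch $k$ times, at rapidly decreasing scales. The signs in each split are those of Villain's fully frustrated square lattice \cite{Villain}, which forces a selector to jump. The changes of slope are orthogonal to the existing slope, so that they add in squares. That device is familiar from Laakso-type constructions \cite{LP}.

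We use two facts about $u\in BV$ with jump set $J_u$ and traces $u^\pm$ \cite[Theorems 3.77, 3.78 and 3.108]{AFP}. First, $J_u$ is Lebesgue-null and
\[
\TV(u)\ge\int_{J_u}|u^+-u^-|\,d\cH^1.
\]
Second, on almost every line in a given direction, the precise representative of $u$ is continuous off $J_u$ and has one-sided limits $u^\pm$ at points of $J_u$.

\begin{proof}
Put $\alpha=1/(2\sqrt k)$ and $\psi(t)=\dist(t,\mathbb Z)$. Matrices carry the Frobenius norm.

\textbf{Step 1: Splitting one branch.}
Let $f$ be affine on an open convex polygon $P$, with Jacobian $S$. By the singular value decomposition, there are orthonormal bases $(e_1,e_2)$ and $(e_1',e_2')$ with $Se_l\in\R e_l'$. Given $r>0$, put $\xi_l=\ip x{e_l}/r$ and
\[
h_l(x)=\min\{r\psi(\xi_l),\dist(x,\partial P)\}.
\]
Replace $f$ by the two \emph{children}
\begin{equation}\label{eq:children}
f(x)\pm\alpha\Big(h_2(x)e_1'+(-1)^{\lfloor\xi_1\rfloor\lfloor\xi_2\rfloor}h_1(x)e_2'\Big).
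\end{equation}
The unordered pair is continuous, because one of $h_1,h_2$ vanishes on each grid line. It is piecewise affine, lies within $\alpha r$ of $f$, and equals $\{f,f\}$ on $\partial P$.

The change of Jacobian has norm at most $\sqrt2\alpha$. Where $\dist(x,\partial P)>r/2$, it equals $\alpha(\pm e_1'\otimes e_2\pm e_2'\otimes e_1)$. This matrix is orthogonal to $S$, so there the squared norm of the Jacobian increases by exactly $2\alpha^2$.

\textbf{Step 2: Iteration.}
We construct continuous, piecewise affine maps $\cF_j$ with $2^j$ branches, together with finite families $\cP_j$ of disjoint open convex polygons of total area greater than $1/2$. On each $P\in\cP_j$ the branches will be affine, with Jacobians of squared norm $2j\alpha^2$, and at mutual distance at least some $\Delta_j>0$. Start with $\cF_0=\{0\}$, $\cP_0=\{(0,1)^2\}$ and $\Delta_0=1$.

Given stage $j<k$, choose $r_j\le\Delta_j/100$, with $r_j\le r_{j-1}/100$ if $j\ge1$. Take it so small that the sets
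\[
P^\circ:=\{x\in P:\dist(x,\partial P)>3r_j\},\qquad P\in\cP_j,
\]
still have total area greater than $1/2$. To obtain $\cF_{j+1}$, split each branch on each $P$ with $r=r_j$, and duplicate each branch elsewhere. Cut every $P^\circ$ along the grid lines of all its branches. On the resulting open convex polygons, all children are affine and pairwise distinct. Shrinking these polygons slightly gives $\cP_{j+1}$ and $\Delta_{j+1}>0$.

Let $\cF=\cF_k$. Once a region is left out of $\cP_j$, its slopes never change again. Every Jacobian of $\cF$ therefore has norm at most $\alpha(\sqrt{2(k-1)}+\sqrt2)\le1$. Following segments across the finitely many pieces shows that $\cF$ is $1$-Lipschitz for $\cW_\infty$.

\textbf{Step 3: Jumps at one scale.}
Let $u\in BV$ be a selector. Fix $j<k$ and write $r=r_j$. On $P\in\cP_j$, each point of $\cF(x)$ lies within $\alpha r/99$ of a child of a unique branch $f$ of $\cF_j$. We say that it \emph{descends from} $f$. Points descending from different branches are more than $\Delta_j/2$ apart. Define
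\[
\begin{aligned}
J_j&:=\{x\in J_u:|u^+-u^-|\ge\alpha r/4\},\\
J_{P,f}&:=\{x\in J_j\cap P:u^+\text{ or }u^-\text{ descends from }f\},\\
E_{P,f}&:=\{x\in P^\circ:u(x)\text{ descends from }f\}.
\end{aligned}
\]
In the basis used to split $f$, let $\Gamma$ be the grid of mesh $r/2$ on $[0,3r/2]^2$. It consists of eight segments of length $3r/2$. For $x\in P^\circ$, the set $x+\Gamma$ stays more than $r/2$ away from $\partial P$. We claim that it meets $J_{P,f}$ for almost every $x\in E_{P,f}$.

For almost every $x$, the slicing property holds on all eight segments, the nodes avoid $J_u$, and $u$ equals its precise representative at the nodes. The one-sided limits along the segments then lie in $\cF$, by continuity of $\cF$. Suppose that $x+\Gamma$ misses $J_{P,f}$. Since $\Gamma$ is connected, $u$ descends from $f$ along all of $x+\Gamma$.

As $\psi(t)+\psi(t+\frac12)=\frac12$, one of the four nodes $x+\{0,r/2\}^2$ has $\psi(\xi_1),\psi(\xi_2)\ge1/4$. Consider the square loop of side $r$ with this lower left corner. It lies in $x+\Gamma$, and on it the two children are at least $\alpha r/2$ apart.

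The loop visits four cells of the splitting grid, around a common vertex. Follow one child continuously. When the loop crosses $\xi_1\in\mathbb Z$, the sign $\pm$ in \eqref{eq:children} is preserved. When it crosses $\xi_2\in\mathbb Z$, the product of this sign and the cell sign $(-1)^{\lfloor\xi_1\rfloor\lfloor\xi_2\rfloor}$ is preserved. The four cell signs have product $-1$, so one circuit exchanges the children. Hence $u$ must pass from one child to the other, with a jump of size at least $\alpha r/2-2\alpha r/99>\alpha r/4$. This contradiction proves the claim.

For a segment $I$ of length $\ell$, the set of $x$ such that $x+I$ meets a set $J$ has area at most $\ell\,\cH^1(J)$, as one sees by covering $J$ with small sets. Thus $E_{P,f}$ has area at most $12r\,\cH^1(J_{P,f})$. Each point of $J_j$ lies in at most two of the sets $J_{P,f}$. Summing over $P$ and $f$ gives
\[
\cH^1(J_j)\ge\frac1{48r_j}.
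\]

\textbf{Step 4: Adding the scales.}
The intervals $[\alpha r_j/8,\alpha r_j/4]$ are disjoint, so
\[
\TV(u)\ge\int_0^\infty\cH^1\{x\in J_u:|u^+-u^-|\ge\tau\}\,d\tau\ge\sum_{j<k}\frac{\alpha r_j}8\cdot\frac1{48r_j}=\frac{\sqrt k}{768}.
\]
This proves (1), and (2) follows from \eqref{eq:tv}.

Finally, suppose that a label-free rule satisfies $\E|U(\mu)-U(\nu)|\le\frac{\sqrt k}{2000}\cW_\infty(\mu,\nu)$ for all lists of $n$ points. Then $U\circ\cF$ has a measurable modification that contradicts (2). So some pair $\mu,\nu$ violates this inequality. Joining optimally matched points affinely over the interval $[0,\cW_\infty(\mu,\nu)]$ gives the required labeled branches.
\end{proof}

\section{Proof of Theorem~\ref{thm:dynamics}}\label{app:dynamics}

We first modify the rule $U$ so that it follows a single branch near almost every seed and input. For this we use a random Whitney decomposition, in the spirit of \cite{LN}. We then slow the update near the remaining discontinuities, adapting the damping idea of \cite{LDOY,JL}.

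\begin{proof}
Put $\Lambda=\sqrt n\,L$ and $K_n=75\sqrt{\log n}$.

\textbf{Step 1: Local branches.}
Call $S\subset\cK$ \emph{simple} if on $S$ we can write $\cF=\sum_ap_a\delta_{f_a}$ with constant weights $p_a\ge1/n$ and pairwise distinct values $f_a(x)$, such that for all $x,x'\in S$:
\begin{itemize}
\item $\sum_ap_a|f_a(x)-f_a(x')|^2\le L^2|x-x'|^2$;
\item $f_a(x)$ is the unique point of $\cF(x)$ nearest to $f_a(x')$.
\end{itemize}
Each $f_a$ is then $\Lambda$-Lipschitz, and subsets of simple sets are simple.

Every $x_0\in\cK^\star$ has a simple relative neighborhood. Indeed, nearby lists form small clusters around the distinct points of $\cF(x_0)$, with the same multiplicities. By stability each cluster is a single point, and optimal matchings respect the clusters.

For $x\in\R^d$, let $h(x)$ be the supremum of the radii $\rho\in[0,1]$ for which the open ball $B(x,\rho)$ meets $\cK$ in a simple or empty set. This function is $1$-Lipschitz, and $\cK\cap\{h>0\}=\cK^\star$.

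\textbf{Step 2: Random rounding of the input.}
Choose a maximal family of disjoint balls $B(x_i,h(x_i)/100)$ with $h(x_i)>0$. Normalize the functions $(1-10|x-x_i|/h(x_i))_+$ to have sum one on $\{h>0\}$, and call the results $\varphi_i$. Before normalization their sum is at least $1/2$, by maximality. A volume comparison bounds their overlap in terms of $d$. Thus the family is locally finite on $\{h>0\}$, and there
\[
\varphi_i(x)>0\ \Longrightarrow\ \operatorname{supp}\varphi_i\subset B(x,h(x)/4),
\qquad
\sum_i|\varphi_i(x)-\varphi_i(x')|\le C_d\frac{|x-x'|}{h(x)}.
\]
Keep only those $i$ for which we can choose a point $q_i\in\cK$ with $\varphi_i(q_i)>0$.

Let $T_i$ be independent unit exponentials, independent of $U$. For $x\in\cK^\star$, let $I(x)$ be the least index minimizing $T_i/\varphi_i(x)$. The exponential coupling \cite{AS,LA} satisfies
\[
\mathbb P(I(x)\ne I(x'))\le\sum_i|\varphi_i(x)-\varphi_i(x')|.
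\]
Define $u(x)$ as the point of $\cF(x)$ nearest to $U(\cF(q_{I(x)}))$. Since $x$ and $q_{I(x)}$ lie in a common simple set, $u(x)$ has law $\cF(x)$.

\textbf{Step 3: Sensitivity.}
Let $x,x'\in\cK^\star$ with $h(x)\ge h(x')$. Conditionally on the $T_i$, Step 1 and Theorem~\ref{thm:upper} bound the expected value of $|u(x)-u(x')|$ by
\begin{equation}\label{eq:round}
Lh(x)/2+K_nL\big(|x-x'|+h(x)/2\big).
\end{equation}
If $|x-x'|\ge h(x)/2$, this is at most $(1+2K_n)L|x-x'|$.

Otherwise $x,x',q_{I(x)},q_{I(x')}$ all lie in one simple set. When $I(x)=I(x')$, the two outputs lie on the same local branch, and their conditional expected distance is at most $L|x-x'|$. The event $I(x)\ne I(x')$ has probability at most $C_d|x-x'|/h(x)$, and on it \eqref{eq:round} is at most $(1+K_n)Lh(x)$. This proves the bound in (4), after enlarging $C_d$.

\textbf{Step 4: A scalar seed.}
The sequence $(T_i,U(\cF(q_i)))_i$ takes values in a countable product of copies of $(0,\infty)$ and finite sets. Every Borel probability measure on a Polish space is the image of Lebesgue measure on $[0,1]$ under an almost everywhere continuous map. This is Skorokhod's construction, which assigns nested intervals to nested partitions of vanishing mesh. We realize the sequence in this way and write $u(s,x)$ for the selector.

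Fix $x\in\cK^\star$. For almost every $s$, this realization is continuous at $s$ and the minimizer defining $I(x)$ is unique. By local finiteness, both $I$ and $U(\cF(q_I))$ are then constant near $(s,x)$. Hence $u$ equals one local branch near $(s,x)$, and is $\Lambda$-Lipschitz there.

\textbf{Step 5: The operator.}
For $P=(s,x)\in[0,1]\times\cK$, let $\varrho(P)$ be the supremum of the radii $\rho\in[0,1]$ such that $u$ is defined and $\Lambda$-Lipschitz on the relative open ball $B(P,\rho)$. Then $\varrho$ is $1$-Lipschitz. Let $\Pi$ be the projection onto the closed unit ball of $\R^m$, and set
\[
g((y,s),x):=\Big(y+\frac{\varrho(s,x)}{2+\Lambda}\,\Pi\big(u(s,x)-y\big),\;s\Big),
\]
with zero increment where $\varrho=0$.

Compare the values of $\varrho\,\Pi(u-y)$ at $(y,P)$ and $(y',P')$, where $\varrho(P)\ge\varrho(P')$. If $|P-P'|<\varrho(P)$, they differ by at most $(1+\Lambda)|P-P'|+|y-y'|$. Otherwise each has norm at most $|P-P'|$. The increment in $g$ is therefore $1$-Lipschitz, which proves (1).

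Whenever $\varrho(s,x)>0$, the iterates move along the segment from $y_0$ to $u(s,x)$. They advance at constant speed until they are within distance one, and then converge geometrically. By Step 4, this happens for every $x\in\cK^\star$ and almost every $s$, which proves (2). Steps 2 and 3 give (3) and (4).
\end{proof}

\end{document}
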